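# A Tight Size–Outlier Trade-off for Closed-Form Robust PCA, Attained by Leverage Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahmani and Li proved that Leverage Scores give a closed-form robust PCA method, in which each data point is scored against a single sum over the data. We determine how many random outliers any method of this form can tolerate. Suppose $n_i$ inliers lie in an $r$-dimensional subspace of $\mathbb R^M$, and let $\kappa=n_i/r$. We prove that a score based on an $S$-bit sum of arbitrary features tolerates only $O(S\kappa^2)$ outliers, whatever its running time. Leverage Scores match this bound up to logarithmic factors, and they tolerate nearly $M^2\kappa^2$ outliers. We also show that this number is a barrier. When $\kappa\le r$, the optimal size jumps by a factor of about $\kappa$ as the number of outliers passes $M^2\kappa^2$. Beyond that point, storing a compressed sample of the data is optimal up to logarithmic factors. The lower bounds use no complexity assumption.

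## I. Introduction

In robust PCA with column-wise corruption, the data matrix is a column permutation of $D=[B\ \ A]$. The $n_i$ columns of $A$ are inliers and lie in an unknown $r$-dimensional subspace $\mathcal U\subset\mathbb R^M$. The $n_o$ columns of $B$ are outliers.

The Asymmetric Normalized Coherence Pursuit (ANCP) method of Rahmani and Li [1] gives each normalized column $d$ its inverse Leverage Score,
$$x(d)=\frac1{d^T(DD^T)^{-1}d}.$$
It estimates $\mathcal U$ by the span of the columns with the highest scores. Its guarantees in [1] are sufficient conditions for
$$\min_{a\text{ inlier}}x(a)>\max_{b\text{ outlier}}x(b).\tag{1}$$

ANCP is cheap because the columns interact only through the sum $\sum_jd_jd_j^T$. One might hope to improve it by replacing the inverse with another function, or by replacing $d_jd_j^T$ with richer features. This paper shows how much can be gained from all such changes.

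### A. Summary of Contributions

Let $\kappa=n_i/r$. The results concern uniformly distributed inliers and outliers.

- Every closed-form score of size $S$ bits needs $n_o=O(S\kappa^2)$ to achieve (1). Far above this level, it ranks an inlier against an outlier essentially no better than a coin toss. Under a further size condition, even its highest score goes to an outlier.
- ANCP achieves (1) with order $M^2\kappa^2/\log n_o$ outliers. Applied to fewer coordinates, it nearly matches the lower bound at smaller sizes.
- For $\kappa\le r$, and under the conditions of Corollary 6, the optimal size is $n_o/\kappa^2$ below the level $n_o\approx M^2\kappa^2$ and $n_o/\kappa$ above it, up to logarithmic factors.

### B. Notation

The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_0$ is a sufficiently large absolute constant. The uniform probability measures on $\mathbb S^{M-1}$ and on $V\cap\mathbb S^{M-1}$ are $\sigma$ and $\sigma_V$. We write $V_1\subset\dots\subset V_M$ for a uniformly random chain of subspaces with $\dim V_j=j$.

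For a function $f$ on the sphere, $f(V)=\int f\,d\sigma_V$. Its $L^2(\sigma)$ norm is $\|f\|$, and its projection on the spherical harmonics of degree $\ell$ is $f_{[\ell]}$. For a probability density $g$, $\mathrm{Ent}(g)=\int g\log g\,d\sigma$. Total variation distance is denoted by TV.

## II. Related Work

With worst-case outliers, Hardt and Moitra [2] proved a computational threshold for subspace recovery under the Small Set Expansion hypothesis. With random outliers, methods that keep all the columns tolerate far more corruption [3], [4]. Hardness for random data is often argued through low-degree polynomials, but such evidence can be misleading for subspace recovery [5].

**Closed-Form Methods:** Coherence Pursuit [6] and ANCP come with sufficient conditions. For uniform outliers, [1, Theorem 3] allows $n_o$ of order at most $\min\{M^2\kappa/r,\,M\kappa^2\}$. We know of no earlier lower bound for this family of methods that captures the dependence on $r$.

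**Sketching and Streaming:** Learning from a sum of features is the subject of compressive learning [7]. Sharan, Gopalan and Wieder [8] approximate Leverage Scores from projected data and prove worst-case space lower bounds for that task.

The closest lower bounds concern the needle problem, a discrete analogue of $r=1$ in which one item occurs about $n_i$ times among $n_o$ random items. It requires order $n_o/n_i^2$ bits [9], [10], and the technique extends to other planted structures [11]. Those results cover general streaming algorithms. Our class is narrower, but our bound is larger than $n_o/n_i^2$ by the factor $r^2$, which makes it tight for subspaces.

**Analysis on the Sphere:** Klartag and Regev [12] combined hypercontractivity with the Radon transform to study how random subspaces sample a set. Lemma 10 follows their method. Lemma 11 extends their hyperplane estimate, in mean, to any two consecutive dimensions. It uses the correlation inequality of [13] and the entropy duality of [14]. Dividing the information in a summary among independent inputs is the standard direct-sum argument [15].

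## III. Closed-Form Scores

**Definition 1.** A *closed-form score of size $S\ge1$* consists of a set $\mathcal G$ with at most $2^S$ elements, a commutative and associative operation $\oplus$ on $\mathcal G$, and Borel maps $\phi:\mathbb S^{M-1}\to\mathcal G$ and $F:\mathbb S^{M-1}\times\mathcal G\to\mathbb R$. It computes
$$Y=\bigoplus_j\phi(d_j),\qquad x(d)=F(d,Y).$$
We call $Y$ the *summary*. All these objects may depend on $M,r,n_i,n_o$ and on a free random seed independent of the data.

Size is counted in bits because an exact real number can encode unlimited information. At finite precision, the definition includes ANCP, ridge and rank-truncated Leverage Scores, PCA residuals, and quadratic Coherence Pursuit. It also includes higher moments, kernel features, histograms, and hashed samples.

It does not include methods whose features depend on an earlier pass over the data. Examples are iteratively reweighted PCA and the symmetric method SNCP of [1].

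Two scores will match the lower bounds. Below, $\Pi$ keeps the first $m$ coordinates, $\tilde d=\Pi d/\|\Pi d\|_2$, and rounding is to multiples of $n_o^{-5}$.

> **Algorithm 1: ANCP on $m$ coordinates**
>
> 1. Round the entries of each $\tilde d_j\tilde d_j^T$, and let $H$ be the sum of these matrices.
> 2. Set $x(d)=1/(\tilde d^TH^{-1}\tilde d)$.

> **Algorithm 2: Compressed sample with rate $\gamma$**
>
> 1. Fix a fine finite partition of $\mathbb S^{M-1}$. Use the seed to mark each cell independently with probability $\gamma$.
> 2. Store the rounded vector $\tilde d_j$ for each column in a marked cell. If there are more than $8\gamma n_o$ such columns, store only an overflow symbol.
> 3. Let $x(d)$ be the maximum of $|\tilde d^Ty|$ over the stored vectors $y$, omitting the copy of $d$ itself.

An undefined score is set to zero. In Algorithm 1, $\oplus$ is addition modulo $4n_o^6+1$ after scaling to integers, so $S\le Cm^2\log n_o$. In Algorithm 2, it is union of multisets with an absorbing overflow symbol, so $S\le C\gamma n_om\log n_o$. Algorithm 2 is a subsampled version of the outlier test in [4].

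## IV. Theoretical Studies

We use the unstructured model of [1] with a random subspace. A lower bound in this model also applies to any method that must work for every subspace.

**Assumption 1.** We have $M\ge3$, $1\le r<M$, $r\le n_i\le n_o$, and $n_o\ge4$. The subspace $\mathcal U$ is uniformly random. Given $\mathcal U$, the inliers $a_i\sim\sigma_{\mathcal U}$ and the outliers $b_i\sim\sigma$ are all independent.

The lower bounds concern $1\le S\le n_o$ and are stated in terms of
$$\eta=\kappa\,\min\left\{\sqrt{\frac S{n_o}},\ \ \sqrt{\frac{M^2+S/r}{n_o}}+\frac{S\log n_o}{n_o}\right\}.\tag{2}$$

**Proof Strategy:** An outlier $b$ lies in the slightly larger subspace $\mathcal U+\mathrm{span}(b)$. If the summary cannot tell $\mathcal U$ from this subspace, it cannot tell $b$ from an inlier. The main step is therefore the following lemma.

**Lemma 1.** *Fix a closed-form score of size $S\le n_o$ and its seed. Fix $k'\le n_i$ and $n_o/2\le n'\le n_o$. Let $P_V$ be the law of the summary of $k'$ columns from $\sigma_V$ and $n'$ columns from $\sigma$, all independent. Then for $r\le j<M$,*
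$$\mathbb E\,\mathrm{TV}(P_{V_j},P_{V_{j+1}})\le C\eta.$$

To prove it, we move the inliers to the larger subspace one at a time. By commutativity, the moving column can be merged with the outliers first. The result carries only $O(S/n_o)$ bits about a uniform column. A geometric inequality then gains a full factor $1/r$. The proofs are in Section VI.

### A. A Lower Bound for Every Closed-Form Score

**Theorem 2.** *Under Assumption 1, every closed-form score of size $S\le n_o$ satisfies*
$$\mathbb P\Big[x(a_1)>\max_{l\le L}x(b_l)\Big]\le\frac1{L+1}+C\eta$$
*for each integer $1\le L\le n_o/2$. In particular, (1) has probability at most $2/n_o+C\eta$.*

With $L=1$, the theorem bounds the advantage over a coin toss. The first branch of (2) shows that (1) requires $n_o=O(S\kappa^2)$. The second branch gives $\eta\le3\kappa M/\sqrt{n_o}$ whenever
$$S\le\min\{rM^2,\ M\sqrt{n_o}/\log n_o\}.$$
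Throughout this range, the number of tolerable outliers stays $O(M^2\kappa^2)$, even if the summary is much larger than $DD^T$.

### B. The Highest-Scoring Column

Condition (1) is not necessary for recovery, since it suffices to place $r$ inliers at the top of the ranking. The next theorem addresses this possibility.

**Theorem 3.** *Under Assumption 1, every closed-form score of size $S\le n_o$ satisfies*
$$\mathbb P\Big[\max_ix(a_i)>\max_lx(b_l)\Big]\le C\eta\log^2n_o+C\sqrt{\frac{n_i(S+\log n_o)}{n_o}}.$$

When the right side is small, an outlier attains the highest score with high probability. The span of the highest-scoring columns is then not $\mathcal U$.

### C. Leverage Scores Attain the Bound

**Theorem 4.** *Suppose Assumption 1 holds, $n_i\ge C_0\log n_o$, and $C_0(r+\log n_o)\le m\le\min\{M,n_o/C_0\}$. If*
$$\kappa\ge C_0\left(1+\frac{\sqrt{n_o\log n_o}}m\right),$$
*then Algorithm 1, with or without rounding, satisfies (1) with probability at least $1-C/n_o$.*

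For $m=M$ this is ANCP, which therefore tolerates order $M^2\kappa^2/\log n_o$ outliers. Up to logarithms, this improves [1, Theorem 3] by the factor $\max\{n_i,M\}$. By Theorem 2, no closed-form score of the same size can gain more than a further factor $O(\log^2n_o)$.

### D. Beyond the Leverage Threshold

**Theorem 5.** *Suppose Assumption 1 holds, $r\ge2$, $M\ge C_0r\log n_o$, and $n_i\ge C_0\log n_o$. With suitable parameters, Algorithm 2 has size at most $C(n_o/\kappa)\log^3n_o$ and satisfies (1) with probability at least $1-C/n_o$.*

Let $S^*$ be the least size at which some closed-form score satisfies (1) with probability at least $1/2$.

**Corollary 6.** *Suppose Assumption 1 holds, $M\ge Cr\log n_o$, and $C(r+\log n_o)\le n_i\le\min\{r^2,\sqrt{n_o}\}$. Then*
$$c\,\frac{n_o}{\kappa^2}\le S^*\le C\,\frac{n_o\log^3n_o}{\kappa^2}\qquad\text{if }\ n_o\log n_o\le cM^2\kappa^2,$$
$$c\,\frac{n_o}{\kappa\log n_o}\le S^*\le C\,\frac{n_o\log^3n_o}{\kappa}\qquad\text{if }\ n_o\ge CM^2\kappa^2.$$

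For example, take $M=n_i=r^2$ and ignore logarithms. ANCP handles $r^6$ outliers with $r^4$ bits. A logarithmic factor more outliers forces every closed-form score to use $r^5$ bits.

## V. Conclusion

Up to logarithmic factors, Leverage Scores give the best trade-off between size and number of random outliers among closed-form scores. For $\kappa\le r$, passing their threshold costs as much as storing a compressed sample that contains inliers. For $\kappa>r$, Theorem 2 still forces a jump of a factor of about $r$, but we have not determined the optimal size after the jump. The corresponding questions for SNCP and for order-dependent streaming algorithms remain open.

## VI. Proofs

Throughout this section, $k=n_i$ and $n=n_o$. In the lower bounds we condition on the seed. We use three known results.

**Lemma 7** [16]. *A spherical harmonic $h$ of degree $\ell$ satisfies $\|h\|_{L^q(\sigma)}\le(q-1)^{\ell/2}\|h\|$ for $q\ge2$.*

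**Lemma 8** [13, Proposition 11]. *Let $o_1,\dots,o_t$ be distinct columns of a uniformly random matrix in $SO(d)$. For nonnegative functions $h_i$,*
$$\mathbb E\prod_ih_i(o_i)^{1/2}\le\prod_i\big(\mathbb Eh_i(o_i)\big)^{1/2}.$$

**Lemma 9** [17], [18]. *For $t\ge1$, each statement holds with probability at least $1-2e^{-t}$.*

*(a) If $N\ge C(d+t)$, then $N$ independent uniform vectors $u_i\in\mathbb S^{d-1}$ satisfy $\frac N{2d}I\preceq\sum_iu_iu_i^T\preceq\frac{2N}dI$.*

*(b) If $N\ge C(d+t)$, an $N\times d$ standard Gaussian matrix has condition number at most $\sqrt2$.*

*(c) For $d\ge3$, a function of independent uniform vectors in $\mathbb S^{d-1}$ that is $K$-Lipschitz in the Frobenius norm is within $CK\sqrt{t/d}$ of its mean.*

### A. Averages over Nested Subspaces

For $1\le j<M$, define
$$\Delta_j(f)=\mathbb E|f(V_j)-f(V_{j+1})|.$$
This seminorm vanishes on constants and is at most $2\|f\|_{L^1(\sigma)}$.

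**Lemma 10.** *For $f\in L^2(\sigma)$,*
$$\Delta_j(f)\le\frac{2\|f_{[2]}\|}j+\frac{4\|f\|}{j^{3/2}}.\tag{3}$$
*If $v$ is a probability density with $v\le e^\theta$ for an integer $\theta\ge1$, then*
$$\|v_{[2]}\|\le e\theta,\qquad\mathbb E\,v(V_j)^2\le e^{8\theta^2/j}.\tag{4}$$

*Proof.* Given $V_j$, draw $a,a'$ independently from $\sigma_{V_j}$. Their joint law is rotation invariant, and $t=a^Ta'$ is distributed as a coordinate of a uniform vector in $\mathbb S^{j-1}$. Since $t$ is symmetric, the Funk–Hecke formula gives
$$\mathbb Ef(V_j)^2=\mathbb Ef(a)f(a')=\sum_{\ell\ge0}\lambda_\ell(j)\|f_{[2\ell]}\|^2.$$
Here $\lambda_\ell(j)$ is the mean of the normalized Gegenbauer polynomial
$${}_2F_1\big(-\ell,\ \ell+\tfrac M2-1;\ \tfrac{M-1}2;\ 1-t^2\big).$$
In rising factorials, $\mathbb E(1-t^2)^i=(\frac{j-1}2)_i/(\frac j2)_i$. The Pfaff–Saalschütz identity therefore yields
$$\lambda_\ell(j)=\prod_{i=0}^{\ell-1}\frac{2i+1}{j+2i}\cdot\frac{M-j+2i}{M-1+2i}.$$
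Thus $\lambda_\ell(j)$ is nonincreasing in $\ell$ and is at most $(2\ell-1)!!/j^\ell\le(\ell/j)^\ell$.

Since $\mathbb E[f(V_j)\mid V_{j+1}]=f(V_{j+1})$,
$$\Delta_j(f)^2\le\sum_{\ell\ge1}\big(\lambda_\ell(j)-\lambda_\ell(j+1)\big)\|f_{[2\ell]}\|^2.$$
We have $\lambda_1(j)=\frac{M-j}{j(M-1)}$ and $\lambda_2(j)=3\lambda_1(j)\frac{M-j+2}{(j+2)(M+1)}$. Each of these two fractions is at most $1/j$, and each decreases by at most $2/j^2$ when $j$ increases by one. The coefficients in the last sum are thus at most $2/j^2$ for $\ell=1$ and $12/j^3$ for $\ell=2$. For $\ell\ge3$ they are at most $\lambda_3(j)\le15/j^3$. This proves (3).

For $1\le\ell\le\theta$, take $q=1+\theta/\ell$ with conjugate exponent $q'$. Hölder's inequality and Lemma 7 give
$$\|v_{[2\ell]}\|\le(q-1)^\ell\|v\|_{L^{q'}}\le(q-1)^\ell e^{\theta/q}\le(e\theta/\ell)^\ell.$$
The case $\ell=1$ is the first claim of (4). For $1\le\ell<\theta$, we get
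$$\lambda_\ell(j)\|v_{[2\ell]}\|^2\le\frac{(e^2\theta^2/j)^\ell}{\ell!}.$$
The terms with $\ell\ge\theta$ total at most $\lambda_\theta(j)\|v\|^2\le(e\theta/j)^\theta$, which obeys the same bound with $\ell=\theta$. Summing proves the second claim, since $e^2<8$. ∎

The second moment bound in (4) becomes large once $\theta\gg\sqrt j$. The next lemma shows that a single increment remains small until $\theta$ is of order $j$.

**Lemma 11.** *For $v$ as in Lemma 10, $\Delta_j(v)\le12\theta/j$.*

*Proof.* Set $s=\lceil j/2\rceil$ and $t=j+1-s$, so that $s,t\ge j/2$. Condition on $W=V_{j+1}$. Subspaces with $v(W)=0$ contribute nothing, so assume $v(W)>0$.

Let $o_1,\dots,o_{j+1}$ be a uniformly rotated orthonormal basis of $W$. Taking orthogonal complements within $W$, define
$$\rho=\frac{v(\{o_1,\dots,o_t\}^\perp)}{v(W)},\qquad h(o)=\frac{v(o^\perp)}{v(W)}.$$
Both have mean one, and $\mathbb E[\rho\mid o_i]=h(o_i)$ for $i\le t$.

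By Lemma 8, $\Psi=\prod_{i\le t}h(o_i)^{1/2}$ has mean at most one. Gibbs' inequality gives
$$\frac t2\,\mathbb E[h\log h]=\mathbb E[\rho\log\Psi]\le\mathbb E[\rho\log\rho].$$
By Pinsker's inequality, $(\mathbb E|h-1|)^2\le\frac4t\mathbb E[\rho\log\rho]$.

Now average over $W$ with the weight $v(W)$, which has mean one. Cauchy–Schwarz gives
$$\Delta_j(v)^2\le\frac4t\Big(\mathbb E[v(V_s)\log v(V_s)]-\mathbb E[v(W)\log v(W)]\Big).$$
By Jensen's inequality, the second expectation is nonnegative and the first is at most $\log\mathbb Ev(V_s)^2$. By (4), $\Delta_j(v)^2\le32\theta^2/(st)\le128\theta^2/j^2$. ∎

**Lemma 12.** *Let $g$ be a probability density with $\mathcal E=\mathrm{Ent}(g)<\infty$, and let $0<\varepsilon\le1$. Then*
$$\Delta_j(g)\le\frac Cj\left(\min\Big\{\sqrt{\mathcal E},\ \|g_{[2]}\|+\sqrt{\mathcal E/j}\Big\}+\mathcal E\log\frac e\varepsilon+\varepsilon\right).$$

*Proof.* Let $\Phi(t)=t\log t-t+1\ge0$, so that $\mathcal E=\int\Phi(g)\,d\sigma$. For $t\le e$ we have $(t-1)^2\le2e\Phi(t)$. For $t>e$ we have $\Phi(t)\ge1$ and $t\log t\le e\Phi(t)$. With $u=g\mathbf 1\{g\le e\}$, it follows that
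$$\|u-1\|^2\le2e\mathcal E,\qquad\int_{g>e}g\log g\,d\sigma\le e\mathcal E.\tag{5}$$

Split $w=g-u$ into the layers $g\mathbf 1\{e^{i-1}<g\le e^i\}$ for $i\ge2$. Let $\mu_i$ be their integrals, and discard layers with $\mu_i=0$. By (5), $\sum_ii\mu_i\le2e\mathcal E$.

Layer $i$ is $\mu_i$ times a density bounded by $e^{\theta_i}$, where $\theta_i=\lceil i+\log(1/\mu_i)\rceil$. Apply the inequality $\mu\log(1/\mu)\le\mu t+e^{-t}$ with $t=i+\log(1/\varepsilon)$. This gives
$$\Lambda:=\sum_i\mu_i\theta_i\le\sum_i\mu_i\Big(2i+1+\log\frac1\varepsilon\Big)+\varepsilon\le C\mathcal E\log\frac e\varepsilon+\varepsilon.$$

Summing Lemma 11 and (4) over the layers yields $\Delta_j(w)\le12\Lambda/j$ and $\|w_{[2]}\|\le e\Lambda$. In particular,
$$\|u_{[2]}\|\le\min\{\|u-1\|,\ \|g_{[2]}\|+e\Lambda\}.$$
Finally, $\Delta_j(g)\le\Delta_j(u-1)+\Delta_j(w)$. Bounding the first term by (3) and (5) completes the proof. ∎

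### B. Proof of Lemma 1

Let $Z$ be the summary of independent uniform columns $b_0,\dots,b_{n'}$, and let $p(z)=\mathbb P[Z=z]$. For $p(z)>0$, define
$$g_z(d)=\frac{\mathbb P[\phi(d)\oplus\phi(b_1)\oplus\dots\oplus\phi(b_{n'})=z]}{p(z)}.$$
This is the density of $b_0$ given $Z=z$. It does not depend on any subspace.

Put $\varepsilon=S/n$. The columns are independent and $Z$ is symmetric in them. Hence the mutual information satisfies
$$\mathbb E\,\mathrm{Ent}(g_Z)=I(b_0;Z)\le\frac{I(b_0,\dots,b_{n'};Z)}{n'+1}\le2\varepsilon.\tag{6}$$

Let $h$ be a spherical harmonic of degree two with $\|h\|=1$. By symmetry,
$$\int hg_Z\,d\sigma=\mathbb E\Big[\frac1{n'+1}\sum_ih(b_i)\ \Big|\ Z\Big],$$
which has second moment at most $1/(n'+1)$. The space of these harmonics has dimension less than $M^2$. Summing over an orthonormal basis gives
$$\mathbb E\|(g_Z)_{[2]}\|^2\le2M^2/n.\tag{7}$$

One column from $\sigma_V$, merged with $n'$ outliers, produces $z$ with probability $p(z)g_z(V)$. For almost every $V$, the states with $p(z)=0$ have probability zero.

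Change the $k'$ inliers from $\sigma_{V_j}$ to $\sigma_{V_{j+1}}$ one at a time. At each step, merge the changing column with the outliers first. Given the subspaces, merging the other inliers afterwards is the same random operation on both sides, so it cannot increase TV. Therefore
$$\mathbb E\,\mathrm{TV}(P_{V_j},P_{V_{j+1}})\le\frac k2\sum_zp(z)\Delta_j(g_z).$$
By Lemma 12, (6), (7), Jensen's inequality, and $j\ge r$, this is at most
$$C\kappa\left(\min\Big\{\sqrt\varepsilon,\ \sqrt{M^2/n+\varepsilon/r}\Big\}+\varepsilon\log\frac e\varepsilon\right).$$
Since $\varepsilon\log(e/\varepsilon)\le2\min\{\sqrt\varepsilon,\ \varepsilon\log n\}$, the lemma follows. ∎

### C. Proof of Theorem 2

We first record a consequence of Lemma 1.

**Lemma 13.** *Let $1\le s\le r$. Given $\mathcal U$, independently draw $Y\sim P_{\mathcal U}$ and a uniform $s$-dimensional subspace $V\subset\mathcal U$. Let $V'$ be an independent uniform $s$-dimensional subspace of $\mathbb R^M$. Then the laws of $(V,Y)$ and $(V',Y)$ are within $Cs\eta$ in TV.*

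*Proof.* Let $W$ be a uniform subspace of dimension $\min\{r+s,M\}$ containing $\mathcal U$, and let $W'=\mathcal U+V'$. Almost surely, $W'$ has the same dimension. Each of
$$(\mathcal U,W),\quad(\mathcal U,W'),\quad(V,W),\quad(V',W')$$
is a nested pair with a rotation invariant law. Each is therefore uniform among nested pairs of its dimensions.

In $(V,Y)$, replace $Y$ by a sample from $P_W$. In $(V',Y)$, replace it by a sample from $P_{W'}$. By at most $s$ applications of Lemma 1, each replacement changes the law by at most $Cs\eta$. The resulting laws are equal, because $(V,W)$ and $(V',W')$ have the same law. ∎

Let $Y'$ summarize all columns except $a_1,b_1,\dots,b_L$. The event in Theorem 2 is a function of $(a_1,b_1,\dots,b_L,Y')$, and $b_1,\dots,b_L$ are independent of $(a_1,Y')$.

Apply Lemma 13 with $s=1$, choosing a random unit vector on each line. It allows us to replace $a_1$ by an independent $b_0\sim\sigma$ at a cost of $C\eta$. After this replacement, the full summary is symmetric in $b_0,\dots,b_L$, so their scores are exchangeable. The score of $b_0$ is strictly the largest with probability at most $1/(L+1)$.

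Taking $L=\lfloor n/2\rfloor$ gives the statement about (1). ∎

### D. Proof of Theorem 3

Put $\beta=(S+\log n)/n$ and $\alpha=\sqrt{\beta/k}\ge1/n$. We may assume $k\beta<1$. For each $y\in\mathcal G$, choose $\tau_y$ such that
$$\sigma\{F(\cdot,y)>\tau_y\}\le\beta\le\sigma\{F(\cdot,y)\ge\tau_y\},$$
and let $E_y=\{F(\cdot,y)>\tau_y\}$.

Except with probability $2^Se^{-\beta n}\le1/n$, every $y$ has an outlier $b$ with $F(b,y)\ge\tau_y$. In that case, an inlier that beats all outliers must lie in $E_Y$. We bound the probability of this in two steps.

*The set $E_Y$ is small within $\mathcal U$.* Let $\theta=\lceil\log n\rceil$ and $s=\min\{r,100\theta^2\}$, and take $V,V'$ as in Lemma 13. Condition on $\mathcal U$ and $Y$ with $\sigma_{\mathcal U}(E_Y)>\alpha$. Then $v=\mathbf 1_{E_Y}/\sigma_{\mathcal U}(E_Y)$ is a density on the sphere of $\mathcal U$, bounded by $e^\theta$.

If $s<r$, applying (4) inside $\mathcal U$ gives $\mathrm{Var}\,v(V)\le e^{0.08}-1<1/8$. If $s=r$, then $v(V)=1$. In both cases, Chebyshev's inequality gives $\sigma_V(E_Y)\ge\alpha/2$ with conditional probability at least $1/2$.

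On the other hand, Markov's inequality gives $\mathbb P[\sigma_{V'}(E_Y)\ge\alpha/2]\le2\beta/\alpha$. Lemma 13 now yields
$$\mathbb P[\sigma_{\mathcal U}(E_Y)>\alpha]\le4\beta/\alpha+C\eta\log^2n.\tag{8}$$

*No inlier falls in a small $E_Y$.* This needs an argument because $Y$ depends on the inliers. Use $p$ and $g_z$ from Section VI-B with $n'=n$, and condition on $\mathcal U,a_2,\dots,a_k$. The column $a_1$ and its merge $z$ with the outliers have joint law $p(z)g_z(a)\,\sigma_{\mathcal U}(da)$. Moreover, $z$ determines $Y$.

Split according to whether $g_z(a)\le e$, and then average over the conditioning. By (5) and (6),
$$\mathbb P[a_1\in E_Y,\ \sigma_{\mathcal U}(E_Y)\le\alpha]\le e\alpha+\sum_zp(z)\int_{g_z>e}g_z\,d\sigma\le e\alpha+C\beta.$$

Sum this over the $k$ inliers, and add (8) and $1/n$. Since $k\alpha=\beta/\alpha=\sqrt{k\beta}$, the theorem follows. ∎

### E. Proof of Theorem 4

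We apply Lemma 9 $O(n)$ times with $t=2\log n$, so the total failure probability is at most $C/n$.

Write $\mathcal U$ as the range of an $M\times r$ Gaussian matrix. Apply Lemma 9(b) to this matrix and to its first $m$ rows. It follows that $\Pi$ restricted to $\mathcal U$ has condition number at most 2.

Let $\tilde A,\tilde B,\tilde D$ contain the projected and normalized columns, and let $P$ be the orthogonal projector onto $\Pi\mathcal U$. Applying Lemma 9(a) to the inliers gives
$$\frac\kappa8P\preceq\tilde A\tilde A^T\preceq8\kappa P.\tag{9}$$
The columns of $\tilde B$ are independent and uniform on $\mathbb S^{m-1}$, and they are independent of $(\tilde A,P)$. By the Innovation Search identity [1, Lemma 1], the unrounded score is
$$x(d)=\min\{\|\tilde D^Tw\|_2^2:\ w^T\tilde d=1\}.$$

Let $X$ consist of $n-1$ of the columns of $\tilde B$, and let $u$ be a unit vector independent of $X$. Define
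$$Q(X,u)=\min\{\|X^Tw\|_2^2:\ w^Tu=1\}.$$
Let $\bar Q$ be the same minimum with the added constraint $\|w\|_2\le2$. On the event of Lemma 9(a), comparison with $w=u$ shows that the unconstrained minimizer has norm at most 2. Hence $Q=\bar Q$ on that event.

The function $\sqrt{\bar Q}$ is 2-Lipschitz in $X$. Its mean $\mu$ does not depend on $u$, and $\mu^2\le\mathbb E\|X^Tu\|_2^2\le n/m$. Lemma 9(c) therefore gives
$$|Q(X,u)-\mu^2|\le\delta:=C\sqrt{n\log n}/m.\tag{10}$$

For an inlier $a$, the constraint $w^T\tilde a=1$ forces $\|Pw\|_2\ge1$. Dropping one outlier and using (9) and (10), we obtain
$$x(a)\ge\kappa/8+\mu^2-\delta.$$

For an outlier $b$, let $X$ contain the other outliers, and let $w$ attain $Q(X,\tilde b)$. The direction of $w$ is uniform and independent of $P$. Since $\|w\|_2\le2$, Lemma 9(c) gives $\|Pw\|_2^2\le C(r+\log n)/m$. For large $C_0$,
$$x(b)\le1+\mu^2+\delta+8\kappa\|Pw\|_2^2\le1+\mu^2+\delta+\kappa/16.$$
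By the assumption on $\kappa$, (1) holds with a gap of at least 1.

Finally, $I\preceq\tilde D\tilde D^T\preceq2nI$, and rounding changes this matrix by at most $2n^{-3}$ in spectral norm. Each score thus changes by at most $4n^{-2}<1/2$. ∎

### F. Proof of Theorem 5

Take $m=\lceil C_1r\log n\rceil$ and $\gamma=C_1(\log n)/k$, where $C_1$ is a large constant and $C_0\ge2C_1$. The size bound follows from Section III.

Since $r\ge2$, the columns are almost surely distinct. Choose the partition so fine that they lie in distinct cells with probability at least $1-1/n$. At this cost, we may treat the marks of the columns as independent of each other and of the data. By Chernoff's bound, except with probability $C/n$, there is no overflow and at least $\gamma k/2$ inliers are marked.

For an outlier $b$, the vector $\tilde b$ is uniform and independent of the other columns. Apply Lemma 9(c) with $t=3\log n$ and a union bound. Except with probability $C/n$,
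$$|\tilde b^T\tilde d|\le\frac1{8\sqrt r}$$
for every outlier $b$ and every other column $d$.

As in Section VI-E, except with probability $C/n$, the singular values of $\Pi$ on $\mathcal U$ lie in an interval $[s,2s]$. Fix such a $\mathcal U$ and an inlier $a$. The projection of $\Pi^T\tilde a$ on $\mathcal U$ has norm at least $\|\Pi a\|_2\ge s$. Let $u$ be its direction. Every other inlier $a'$ then satisfies $|\tilde a^T\tilde a'|\ge|u^Ta'|/2$.

We have $\mathbb E(u^Ta')^2=1/r$ and $\mathbb E(u^Ta')^4\le3/r^2$. The Paley–Zygmund inequality gives
$$\mathbb P\Big[|\tilde a^T\tilde a'|\ge\frac1{4\sqrt r}\Big]\ge\frac3{16}.$$
These events are conditionally independent over the other marked inliers, of which there are at least $\gamma k/2-1$. One of them occurs except with probability $n^{-2}$.

Take a union bound over $a$. Rounding changes inner products by at most $\sqrt m\,n^{-5}<1/(16\sqrt r)$, so (1) follows. ∎

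### G. Proof of Corollary 6

The lower bounds are immediate if $S^*>n$. Otherwise, since the hypotheses force $n$ to be large, Theorem 2 gives $\eta\ge c$ at $S=S^*$. The first branch of (2) yields $S^*\ge cn/\kappa^2$. The second yields
$$\frac{\kappa M}{\sqrt n}+\kappa\sqrt{\frac{S^*}{rn}}+\frac{\kappa S^*\log n}n\ge c.$$
If $n\ge CM^2\kappa^2$, the first term is at most $c/2$. Hence
$$S^*\ge c\min\Big\{\frac{rn}{\kappa^2},\ \frac n{\kappa\log n}\Big\}.$$
The minimum equals its second entry because $\kappa\le r$.

The second upper bound is Theorem 5. For the first, apply Theorem 4 with
$$m=\big\lceil2C_0\big(r+\log n+\sqrt{n\log n}/\kappa\big)\big\rceil.$$
The condition $n_i\le\sqrt n$ gives $r\le\sqrt n/\kappa$, so $m\le C\sqrt n\log n/\kappa$. In particular, $m\le n/C_0$. The hypotheses on $M$ give $m\le M$. The size is then at most $Cm^2\log n\le Cn\log^3n/\kappa^2$. ∎
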